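\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb{E}}
\def\Pn{\mathbb{P}_n}
\def\D{\mathcal{D}}
\def\T{\mathcal{T}}
\def\C{\mathcal{C}}
\def\vv{\mathrm{v}}
\def\one{\mathbf{1}}
\def\LS{\widehat{\mathcal L}_S}
\def\KL{\mathrm{KL}}

\begin{document}

\title{\bf Semiparametric Bayesian Inference without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semiparametric Bernstein--von Mises (BvM) theorems describe exact posteriors. Credible intervals are computed from Markov chains, which for Bayesian additive regression trees (BART) and other flexible priors can need exponential time to mix. We show that valid inference does not require mixing. Our general theorem covers samplers composed of reversible local updates. Under a change-of-measure condition of the kind used for exact posteriors, the draws of a smooth functional from one run of polynomial length satisfy the BvM theorem, provided that the run stays where this condition holds. No spectral gap or log-concavity is assumed. For Gaussian priors, about $n^2$ Crank--Nicolson steps from a warm start suffice, whatever the dimension. For BART we also remove the warm start. With any fixed number of trees and a suitable grid of split points, the backfitting sampler reaches the minimax H\"older rate, up to a logarithm, in polynomial time. With a growing number of trees it converges in sparse high-dimensional models. As a consequence, the RoBART intervals of Breunig, Liu and Yu, computed from the sampler's output, are valid and efficient outside the Donsker regime, even for runs that stay exponentially long in a set of vanishing posterior probability.
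\end{abstract}

\section{Introduction}\label{sec:intro}

Bayesian additive regression trees \citep{chipman2010} are a standard tool for inference with missing data and in causal studies. \citet{bly} recently gave this practice a frequentist justification. Their procedure, RoBART, subtracts an estimated bias term from each draw of a one-step posterior. It satisfies a Bernstein--von Mises theorem even when the regression function lies outside a Donsker class.

That theorem, like other semiparametric BvM theorems, concerns draws from the exact posterior. For forests such draws are not available. Intervals are computed from a backfitting Markov chain, whose single-tree version can have exponential mixing time \citep{ronen2022,kim2023} and whose multi-tree version can slow down as the sample grows \citep{tan2024}. The same gap arises for any posterior with many modes. The usual way to close it is to prove rapid mixing, which is impossible when the chain does not mix rapidly.

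Our aim is a BvM theorem for the numbers that the sampler returns, whether or not it mixes. The idea is that a credible interval for one functional needs equilibrium in only one direction, the least favorable one. The posterior has no barriers along that direction, so a local sampler equilibrates along it quickly. It does so without knowing the direction and without leaving the mode in which it is trapped.

Theorem~\ref{thm:general} makes this precise in a general model. It gives an explicit run length after which the empirical distribution of the functional along a single run is asymptotically normal, with the same center and variance as under the exact posterior. The run must stay in the region where the usual likelihood expansion is valid. This is automatic from a warm start. The start need only be within Kullback--Leibler divergence of about $n\varepsilon_n^2$ of the posterior, where $\varepsilon_n$ is the contraction rate, so it may be almost singular to the posterior. Corollary~\ref{cor:pcn} transfers BvM theorems for Gaussian priors to the preconditioned Crank--Nicolson (pCN) algorithm, with no concavity condition on the likelihood. Theorem~\ref{thm:plugin} treats the missing-data model. There the only first-order trace of the mode in which the chain sits is the bias term of \citet{bly}.

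Outside the Donsker regime that term has to be removed, as RoBART does. What remains is to show that the BART sampler gets close to the true regression function from a cold start. The method behind Theorem~\ref{thm:general}, applied to moves that refine a tree, proves this as well (Theorem~\ref{thm:rate}). It covers arbitrary covariate distributions and arbitrary H\"older functions, including interactions that no single split can detect. Theorem~\ref{thm:robart} is the resulting BvM theorem for RoBART as computed, and Proposition~\ref{prop:slow} shows that it applies to runs that are exponentially far from having mixed.

\textit{Related literature.}
Our conditions on the posterior follow the change-of-measure method of \citet{castillo2012} and \citet{castillo2015}. That method is used by \citet{ray2020} for missing data, by \citet{rockova2020} for trees and by \citet{monard2021} for nonlinear inverse problems; \citet{rosa2026} gives an approach through Stein's method. One-step posteriors are due to \citet{yiu2025}. All these papers study exact posteriors.

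Polynomial-time guarantees for posterior inference have been obtained through mixing. \citet{belloni2009} use approximate normality of the whole posterior, and \citet{nickl2024} use local log-concavity and a warm start. \citet{bandeira2023} show that cold starts can fail. For trees, \citet{kim2023} prove rapid mixing of one-dimensional dyadic Bayesian CART under conditions on the signal or with larger moves. \citet{tan2024} give upper bounds for a modified sampler with discrete covariates and additive truth. \citet{mccartan2026} replace the sampler by random tree features. We are not aware of an earlier semiparametric BvM theorem for a slowly mixing chain.

The closest idea is that of \citet{liu2024}: every reversible chain quickly becomes \emph{locally stationary}, and this can suffice for optimization and weak recovery. Related notions appear in \citet{bala2022} and \citet{cheng2023}. We use the version for time averages that comes from the entropy method for hydrodynamic limits \citep{guo1988,kipnis1999}, together with path comparisons as in \citet{diaconis1991}. Our contribution is to show that local stationarity determines the limit law of a semiparametric functional, and that it forces contraction for BART.

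\textit{Organization.}
Section~\ref{sec:setup} introduces the model and the samplers. Section~\ref{sec:high} contains the general theory and Section~\ref{sec:bart} the results for BART. Appendix~\ref{app:main} proves the main results, using the lemmas on Markov chains in Appendix~\ref{app:aux} and on trees in Appendix~\ref{app:trees}.

\textit{Notation.}
We write $\Pn$ for the empirical measure and $\Pn^*=\sum_iW_i\delta_{Z_i}$ for the Bayesian bootstrap, where $W_i=e_i/\sum_je_j$ with i.i.d.\ standard exponential $e_i$. The weights are drawn afresh for every draw of a chain. The empirical distribution of numbers $x^1,\dots,x^S$ is $\LS(x^s)$, and $d_{BL}$ is the bounded Lipschitz distance. Total variation distance takes values in $[0,1]$. The symbols $\to_P$ and $O_P$ refer to the joint law of the data and the algorithm. We write $a_n\lesssim b_n$ if $a_n\le Cb_n$, and $a_n\sim b_n$ if also $b_n\lesssim a_n$. The constant $C$ may change from line to line.

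\section{Setup and Implementation}\label{sec:setup}

\subsection{The Model}

Theorem~\ref{thm:general} and Corollary~\ref{cor:pcn} hold in any model. The other results concern i.i.d.\ observations $Z_i=(R_iY_i,R_i,X_i)$ with law $P_0$, where $X_i\in[0,1]^p$ and $R_i$ indicates whether $Y_i$ is observed. The target is $\chi_0=\E_0[Y]$. Let $m_0(x)=\E_0[Y\mid X=x]$, $\pi_0(x)=P_0(R=1\mid X=x)$, $\gamma_0=R/\pi_0(X)$ and $\xi=Y-m_0(X)$.

\begin{assumption}[Identification]\label{as:id}
$Y$ and $R$ are independent given $X$, the function $\pi_0$ is bounded away from zero, $|m_0|\le\bar M$, and $\xi$ is sub-Gaussian given $X$ with a fixed constant.
\end{assumption}

Put $\psi(m,\gamma)=m(X)+\gamma\,(Y-m(X))$ and $\psi_0=\psi(m_0,\gamma_0)$. The oracle estimator $\widehat\chi=\Pn[\psi_0]$ attains the efficiency bound $\vv_0=\mathrm{Var}_0(\psi_0)$, which we take to be positive. If $p$ grows with $n$, all constants are uniform in $n$ and $\vv_0$ denotes the limit of this variance, assumed to exist.

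A prior $\Pi$ on a parameter $\theta$ induces a prior on the regression function $m_\theta$. As in \citet{bly}, it is combined with the Gaussian likelihood
\begin{equation}\label{eq:lik}
\exp\Big(-\frac12\sum_{i=1}^nR_i\big(Y_i-m_\theta(X_i)\big)^2\Big).
\end{equation}
Their bias term is
\begin{equation}\label{eq:bias}
b_{0,\theta}=\Pn\big[(1-\gamma_0)(m_\theta-m_0)\big].
\end{equation}

\subsection{The Samplers}

Denote the posterior by $\Pi_n$ and the parameter space by $\Theta$. A sampler starts from $\theta^0\sim\nu_0$ and produces $\theta^1,\dots,\theta^S$. Each sweep from $\theta^{s-1}$ to $\theta^s$ applies Markov kernels $P_1,\dots,P_J$ in this order. The kernels and $\nu_0$ may depend on the data given to the sampler. Conditions on data-dependent objects are required to hold on events whose probability tends to one, with deterministic constants and deterministic $o(1)$ terms.

\begin{assumption}[Sampler]\label{as:sampler}
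Each $P_j$ is reversible with respect to $\Pi_n$, and its spectrum on $L^2(\Pi_n)$ lies in $[-1+\kappa_n,1]$ for some $\kappa_n\in(0,1/2]$. Moreover, $\KL(\nu_0\|\Pi_n)\le w_n$ for some $w_n\ge1$.
\end{assumption}

The spectral condition only excludes periodic behavior. It holds for every Gibbs update and for every reversible update that stays put with probability at least $\kappa_n$. Nothing is assumed about the spectrum near $1$.

\subsection{Motivation}

Suppose that a draw has density $f$ with respect to $\Pi_n$. Its law is then the exact posterior for the data-dependent prior $f\,\mathrm d\Pi$. Mixing means that $f$ is nearly constant. The change-of-measure proof of the BvM theorem asks much less of a prior: it must be nearly invariant under shifts of size $n^{-1/2}$ in the least favorable direction. If $f$ varied appreciably over such shifts, then local updates would reduce the divergence from $\Pi_n$ by an inverse polynomial amount per sweep. The divergence starts at no more than $w_n$ and stays nonnegative, so this can happen only for polynomially many sweeps.

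\section{BvM Theorems under High-level Assumptions}\label{sec:high}

Let $\Theta_n\subset\Theta$ be measurable sets. A \emph{move} is a measurable map $\sigma:\Theta_n\to\Theta$ together with a positive function $\rho_\sigma$ such that
\begin{equation}\label{eq:move}
\int_{\Theta_n}F(\sigma\theta)\,\rho_\sigma(\theta)\,\mathrm d\Pi_n(\theta)\le\int F\,\mathrm d\Pi_n\qquad\text{for all measurable }F\ge0.
\end{equation}
For a translation of Euclidean coordinates, $\rho_\sigma(\theta)$ is the ratio of the posterior densities at $\sigma\theta$ and $\theta$. Let $U:\Theta\to\mathbb R$ be measurable. The leading case is a functional of $\theta$, centered at an efficient estimator and multiplied by $\sqrt n$.

\begin{assumption}[Least Favorable Shift]\label{as:shift}
There are a constant $\vv>0$ and moves $\tau_u$, $|u|\le1$, such that for each $u$, uniformly on $\Theta_n$,
\[
\log\rho_{\tau_u}=-\frac{uU+u^2/2}{\vv}+o(1),\qquad U\circ\tau_u=U+u+o(1).
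\]
\end{assumption}

This assumption combines a local asymptotic normality expansion, stability of the prior and differentiability of the functional. It does not involve the sampler.

\begin{assumption}[Local Moves]\label{as:local}
For each $|u|\le1$ there are moves $\sigma_0=\mathrm{id},\sigma_1,\dots,\sigma_{N_n}=\tau_u$, with $\rho_{\sigma_0}=1$, and indices $j_1,\dots,j_{N_n}$ such that, for all $\theta\in\Theta_n$ and $1\le l\le N_n$,
\[
\big\|P_{j_l}(\sigma_{l-1}\theta,\cdot)-P_{j_l}(\sigma_l\theta,\cdot)\big\|_{TV}\le1-\kappa_n,\qquad
\rho_{\sigma_l}(\theta)\ge\kappa_n\min\{1,\rho_{\tau_u}(\theta)\}.
\]
\end{assumption}

Thus the shift can be cut into steps so small that some update has overlapping transition laws at the two ends of each step. The moves are devices of the proof and may depend on the truth. The sampler does not use them.

\begin{theorem}\label{thm:general}
Let Assumptions \ref{as:sampler}--\ref{as:local} hold, and let $S\kappa_n^3/(JN_n^2w_n)\to\infty$. If
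\begin{equation}\label{eq:loc}
\frac1S\sum_{s=1}^S\one\{\theta^s\notin\Theta_n\}\to_P0,
\end{equation}
then
\[
d_{BL}\Big(\LS\big(U(\theta^s)\big),\,N(0,\vv)\Big)\to_P0 .
\]
Condition \eqref{eq:loc} holds whenever $\Pi_n(\Theta_n^c)\le e^{-M_nw_n}$ for some $M_n\to\infty$.
\end{theorem}

The conclusion concerns one run. Its empirical quantiles converge to those of $N(0,\vv)$. If the centering estimator is asymptotically normal with variance $\vv/n$, the reported credible interval therefore has the nominal coverage in the limit.

We first apply the theorem to a centered Gaussian prior on a separable Banach space, with reproducing kernel Hilbert space $\mathbb H$. Let $\ell_n$ be the log-likelihood ratio with respect to the truth. The pCN algorithm \citep{cotter2013} proposes $\theta'=(1-\varrho^2)^{1/2}\theta+\varrho\zeta$ with $\zeta\sim\Pi$, and accepts with probability $\min\{1,e^{\ell_n(\theta')-\ell_n(\theta)}\}$. We use the lazy version, which skips each step with probability $1/2$.

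\begin{corollary}\label{cor:pcn}
Let $\varepsilon_n\le1$, $n\varepsilon_n^2\to\infty$ and $B_n,\Gamma_n\ge1$. Let $v_n\in\mathbb H$ be deterministic with $\varepsilon_n\|v_n\|_{\mathbb H}\to0$. Suppose that:
\begin{itemize}
\item[(i)] uniformly over $\theta\in\Theta_n$ and $|u|\le1$, with $\theta_u=\theta+uv_n/\sqrt n$,
\[
\ell_n(\theta_u)-\ell_n(\theta)=-\frac{uU(\theta)+u^2/2}{\vv}+o(1),\qquad U(\theta_u)=U(\theta)+u+o(1);
\]
\item[(ii)] $\Pi_n(\Theta_n^c)\le e^{-n\varepsilon_n^2}$ and $\int e^{\ell_n}\mathrm d\Pi\ge e^{-n\varepsilon_n^2}$;
\item[(iii)] $\E\|\zeta\|\le B_n$, $\Theta_n\subset\{\|\theta\|\le B_n\}$, and $\ell_n$ is $\Gamma_n$-Lipschitz on $\{\|\theta\|\le3B_n\}$.
\end{itemize}
Run pCN with $\varrho=1/(10\Gamma_nB_n)$ from a start with $\KL(\nu_0\|\Pi_n)=o(n\varepsilon_n^2)$. Then the conclusion of Theorem~\ref{thm:general} holds for every $S\ge n+\Gamma_n^2B_n^2$.
\end{corollary}

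\begin{remark}[Discussion of Assumptions]
Conditions (i) and (ii) are of the kind verified when the BvM theorem is proved for the exact posterior, and $\varepsilon_n$ may be the contraction rate times a slowly diverging factor. Condition (iii) only fixes the step size. When $B_n=n^{o(1)}$ and $\Gamma_n=n^{1+o(1)}$, the run length is $n^{2+o(1)}$ in any dimension. As for the start,
\[
\KL(\nu_0\|\Pi_n)=\KL(\nu_0\|\Pi)-\int\ell_n\,\mathrm d\nu_0+\log\int e^{\ell_n}\,\mathrm d\Pi,
\]
and the last term is bounded above in probability by Markov's inequality. So any $\nu_0$ whose evidence lower bound is at least $-o(n\varepsilon_n^2)$ will do. Finding one is an optimization problem. It need not locate every mode or give the modes their correct weights.
\end{remark}

We return to the missing-data model and consider conditionally Gaussian priors. Let $\theta=(\omega,\beta)$, where $\omega$ ranges over a countable set, $\beta\mid\omega\sim N(0,I_{d_\omega})$ and $m_\theta=\beta^\top e_\omega$. The Euclidean norms $|e_\omega(x)|$ are uniformly bounded. The vector $\beta$ is divided into $J$ blocks, and $P_j(\theta,\cdot)$ does not depend on the current values in block $j$. BART with normal leaf heights of variance proportional to $1/T$ and the backfitting sampler have this form, with one block for each of the $T$ trees. The uncorrected draw of the mean is $\chi^s=\Pn^*[m_{\theta^s}]$.

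\begin{theorem}\label{thm:plugin}
In this setting let Assumptions \ref{as:id} and \ref{as:sampler} hold with $\E_0[\xi^2\mid X]=1$. Suppose that there are vectors $v_\omega$ such that, with $h_\omega=v_\omega^\top e_\omega-1/\pi_0$, we have $|\beta|\le n$ and
\begin{equation}\label{eq:nobias}
\Pn[h_\omega^2]+\Pn[(m_\theta-m_0)^2]+\frac{|v_\omega|+|v_\omega^\top\beta|}{\sqrt n}+\sqrt n\,\big|\Pn[Rh_\omega(Y-m_\theta)]\big|=o(1)
\end{equation}
uniformly on $\Theta_n$. If \eqref{eq:loc} holds and $S\kappa_n^3/(J^3n^2w_n)\to\infty$, then
\[
d_{BL}\Big(\LS\big(\sqrt n(\chi^s-\widehat\chi-b_{0,\theta^s})\big),\,N(0,\vv_0)\Big)\to_P0 .
\]
\end{theorem}

\citet{bly} find the term $b_{0,\theta}$ in two different exact posteriors. Theorem~\ref{thm:plugin} shows that, under \eqref{eq:nobias} and \eqref{eq:loc}, it also accounts for the whole first-order effect of slow mixing. When a Donsker condition makes it negligible on $\Theta_n$, slow mixing has no first-order effect.

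\section{A BvM Theorem for the BART Sampler under Primitive Conditions}\label{sec:bart}

\subsection{Trees and Backfitting}

The split points in each coordinate are $1/G,\dots,(G-1)/G$. They divide $[0,1]^p$ into $G^p$ \emph{cells}. A \emph{box} is a product of intervals that is a union of cells, and a \emph{$q$-box} is a box that restricts at most $q$ coordinates. A forest is $m_\theta=\sum_{t=1}^Tm_t$, where $m_t$ takes the height $\beta_\Omega$ on each leaf $\Omega$ of a binary tree $\T^t$ with $L^t$ leaves.

The trees are independent under the prior of \citet{chipman2010}. A node of depth $\delta$ that is not a cell is split with probability $a_1(1+\delta)^{-a_2}$, where $a_1\in(0,1)$ and $a_2>0$. The variable and then the split point are uniform among those available. The heights are independent with density $c^{-1}\phi(\cdot/c)$, where $\phi$ is a fixed even density on $[-1,1]$, bounded away from zero and infinity there. A truncated normal density is an example. \citet{bly} also assume compact support.

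The backfitting sampler has $J=T$. The update $P_t$ holds the other trees fixed, makes a Metropolis--Hastings step on $\T^t$ with its heights integrated out, and then redraws these heights from their conditional posterior. A \emph{grow} move splits a leaf, and a \emph{prune} move reverses it.

\subsection{Primitive Conditions}

Let $A\ge1$ be a constant.

\begin{assumption}[Proposal and Start]\label{as:bart}
(i) The proposal keeps the current tree with probability at least $n^{-A}$. Each grow or prune move between trees with at most $n^2$ leaves is proposed with probability at least $n^{-A}$.
(ii) The initial law satisfies $\nu_0\le e^{An\log n}\,\Pi$ and is supported on $\{\|m_\theta\|_\infty\le A\}$.
\end{assumption}

Part (i) allows further moves, such as changing or swapping split rules. Part (ii) allows a cold start: trees without splits, with independent heights uniform on $[-c',c']$, where $c'=\min\{c,1/T\}$.

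\begin{assumption}[Model Specification]\label{as:cases}
For some $\alpha\in(0,1]$, one of the following holds.
\begin{itemize}
\item[(a)] \emph{Fixed number of trees.} The numbers $p$, $T$ and $c$ are fixed, $Tc\ge\bar M$, $m_0$ is $\alpha$-H\"older, and $G\sim(n/\log n)^{1/(2\alpha+p)}$. Put $q=p$ and
\[
\varepsilon_n=(\log n/n)^{\alpha/(2\alpha+p)}.
\]
\item[(b)] \emph{Growing number of trees.} We have $p\le n^A$, $T\to\infty$, $T\lesssim\sqrt n$, $c=T^{-3/4}$ and $T\le G\lesssim n$. The function $m_0$ is a sum of a fixed number of $\alpha$-H\"older functions with bounded H\"older and supremum norms. Each depends on an unknown set of at most $q$ coordinates, with $q$ fixed. Put
\[
\varepsilon_n=T^{-\alpha/(4\alpha+4q)}\log n .
\]
\end{itemize}
\end{assumption}

Neither case restricts the covariate distribution or requires Gaussian errors. We write $m^s$ for $m_{\theta^s}$ truncated to $[-\bar M,\bar M]$, where $\bar M$ is a known bound on $|m_0|$. The truncation is applied only to the output. In case (a) it has no effect if we take $\bar M=Tc$.

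\subsection{Contraction and Inference from the Sampler's Output}

\begin{theorem}\label{thm:rate}
Let Assumptions \ref{as:id}, \ref{as:bart} and \ref{as:cases} hold. There is a constant $C_*$, depending only on $q$, $A$ and $a_2$, such that for every $S\ge n^{C_*}$,
\[
\frac1S\sum_{s=1}^S(\Pn+P_0)\big[(m^s-m_0)^2\big]=O_P(\varepsilon_n^2).
\]
\end{theorem}

In case (a) the rate is minimax up to a logarithm. In case (b) it is slower than the minimax rate, but the sampler is not told $\alpha$ or the relevant variables. A sufficiently large power of $\log n$ trees gives consistency, and any power of $n$ gives a polynomial rate.

We now describe cross-fitted RoBART as it is computed. Split the sample into a fixed number $K\ge2$ of equal folds, with empirical measures $\mathbb P_k$ and Bayesian bootstraps $\mathbb P_k^*$. For each fold $k$:
\begin{itemize}
\item[(1)] Use the other folds to compute an estimator $\widehat\pi_k$, and set $\widehat\gamma_k=R/\widehat\pi_k(X)$.
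\item[(2)] Run the sampler for $S$ sweeps on the other folds, and let $\widehat m_k$ be the average of its draws.
\item[(3)] Run the sampler for $S$ sweeps on fold $k$, giving draws $m^{k,s}$.
\end{itemize}
The output is
\[
\check\chi^s=\frac1K\sum_{k=1}^K\Big(\mathbb P_k^*\big[\psi(m^{k,s},\widehat\gamma_k)\big]-\mathbb P_k\big[(1-\widehat\gamma_k)(m^{k,s}-\widehat m_k)\big]\Big),\qquad s=1,\dots,S.
\]
Its center is the estimator $\widehat\chi_{\rm DML}=K^{-1}\sum_k\mathbb P_k[\psi(\widehat m_k,\widehat\gamma_k)]$ of \citet{chern2018}.

\begin{theorem}\label{thm:robart}
Let Assumptions \ref{as:id}, \ref{as:bart} and \ref{as:cases} hold for each run, with $\varepsilon_n\to0$ and $S\ge n^{C_*}$. Suppose that $\|1/\widehat\pi_k\|_\infty=O_P(1)$ and $\|\widehat\pi_k-\pi_0\|_{L^2(P_0)}=O_P(r_n)$, where $r_n\to0$ and $\sqrt n\,\varepsilon_nr_n\to0$. Then $\widehat\chi_{\rm DML}=\widehat\chi+o_P(n^{-1/2})$ and
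\[
d_{BL}\Big(\LS\big(\sqrt n(\check\chi^s-\widehat\chi_{\rm DML})\big),\,N(0,\vv_0)\Big)\to_P0 .
\]
In particular, equal-tailed intervals formed from $\check\chi^1,\dots,\check\chi^S$ have asymptotically nominal coverage and efficient length.
\end{theorem}

These theorems cannot be obtained from a bound on the mixing time. The next result extends the bottleneck argument of \citet{ronen2022} to our forests.

\begin{proposition}\label{prop:slow}
In case (a), let $X$ be uniform and $m_0(x)=Tc(2x_1-1)$. Suppose that the proposal only keeps, grows or prunes the tree. There is $c_1>0$ such that, with probability tending to one, some set $\mathcal A$ with $\Pi_n(\mathcal A)\le1/(G-1)$ has the following property. The start $\nu_0=\Pi_n(\cdot\mid\mathcal A)$ satisfies Assumption~\ref{as:bart}(ii), and the chain leaves $\mathcal A$ within $e^{c_1n}$ sweeps with probability at most $e^{-c_1n}$.
\end{proposition}

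Finally, we give a primitive instance of Theorem~\ref{thm:plugin} in the Donsker regime. It needs no correction, truncation or sample splitting.

\begin{corollary}\label{cor:donsker}
Let $p=1$, let $T$ be fixed, let $G\sim n^{1/3}$, and give the heights a fixed centered normal prior. Let Assumptions \ref{as:id} and \ref{as:bart}(i) hold with $\E_0[\xi^2\mid X]=1$. Suppose that $X$ has a density bounded away from zero and infinity, $m_0$ is bi-Lipschitz and $\pi_0$ is Lipschitz. Start from fixed trees, one of which is fully grown, with heights drawn from their conditional posterior. Then, for $S\ge n^{3A+3}$, the uncorrected draws satisfy
\[
d_{BL}\Big(\LS\big(\sqrt n(\chi^s-\widehat\chi)\big),\,N(0,\vv_0)\Big)\to_P0 .
\]
\end{corollary}

\section{Conclusion}

A sampler can give valid and efficient credible intervals long before it mixes. Two things suffice: it must stay close to the truth, and it must be able to make small moves. The first follows from a warm start in general, and from a cold start for BART. The second yields asymptotic normality under a change-of-measure condition. Where that condition or the Donsker property is unavailable, the correction of \citet{bly} remains valid for the sampler's output.

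The cold-start results have limitations. The exponent $C_*$ is large and grows linearly with $q$, so they do not justify any particular default run length. They use compactly supported heights and a fixed error variance in the likelihood. In case (a) the grid is tuned to $\alpha$, and we do not show that the sampler adapts to sparsity at the rate of the exact posterior.

\appendix

\section{Proofs of the Main Results}\label{app:main}

In this appendix and the next, $\|g\|_2$ is the norm of $L^2(\Pi_n)$. Define
\[
\D_j(g)=\int g\,(g-P_jg)\,\mathrm d\Pi_n=\frac12\iint\big(g(x)-g(y)\big)^2P_j(x,\mathrm dy)\,\mathrm d\Pi_n(x),\qquad\D(g)=\max_j\D_j(g).
\]
We use the entropy inequality
\begin{equation}\label{eq:entropy}
\int\Phi\,\mathrm d\nu\le\KL(\nu\|\mu)+\log\int e^\Phi\,\mathrm d\mu,
\end{equation}
valid for probability measures $\nu,\mu$ and bounded $\Phi$.

\begin{proof}[Proof of Theorem \ref{thm:general}]
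By \eqref{eq:loc} there is a deterministic $\delta_n\to0$ that bounds the conditional expectation of its left side given the data, on events of probability tending to one. It suffices to prove convergence along an arbitrary sequence of data sets for which this bound and the assumptions hold. Fix such a sequence. Choose $C_n\to\infty$ and $\Lambda_n$ with
\[
C_n\delta_n\to0,\qquad\frac{N_n^2}{\kappa_n^2\Lambda_n}\to0,\qquad\frac{J\Lambda_nw_n}{\kappa_nS}\to0 .
\]
This is possible by the condition on $S$.

Let $\varphi$ be continuous, with $|\varphi|\le1$ and mean zero under $N(0,\vv)$. Put
\[
\eta_n=\sup_{\|g\|_2=1}\Big\{\int\big(\varphi(U)-C_n\one_{\Theta_n^c}\big)g^2\,\mathrm d\Pi_n-\Lambda_n\D(g)\Big\}.
\]
We claim that $\limsup\eta_n\le0$. Otherwise, along a subsequence, there are functions $g_n$ of norm one for which the expression in braces exceeds some $\eta>0$. Then $\D(g_n)\le1/\Lambda_n$, and the measures $g_n^2\,\mathrm d\Pi_n$ give mass at most $1/C_n$ to $\Theta_n^c$. Lemma~\ref{lem:normal} yields $\int\varphi(U)g_n^2\,\mathrm d\Pi_n\to0$. But this integral exceeds $\eta$, a contradiction.

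The function $F=\varphi(U)-C_n\one_{\Theta_n^c}-(\eta_n)_+$ satisfies $\int Fg^2\,\mathrm d\Pi_n\le\Lambda_n\D(g)$ for all $g$. By Lemma~\ref{lem:average},
\[
\E\Big(\frac1S\sum_{s=1}^S\varphi(U(\theta^s))\Big)_+\le(\eta_n)_++C_n\delta_n+\frac{16J\Lambda_nw_n}{\kappa_nS}\to0 .
\]
The same holds for $-\varphi$. Applying this to a countable convergence-determining family of bounded continuous functions proves the first assertion.

For the second, let $\nu_s$ be the law of $\theta^s$ given the data. Since $\Pi_n$ is invariant, $\KL(\nu_s\|\Pi_n)\le w_n$. Inequality \eqref{eq:entropy} with $\Phi=M_nw_n\one_{\Theta_n^c}$ gives $\nu_s(\Theta_n^c)\le2/M_n$ for every $s$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pcn}]
Let $I(\theta)$ be the measurable linear extension of $\langle v_n,\cdot\rangle_{\mathbb H}$, so that $I\sim N(0,\|v_n\|_{\mathbb H}^2)$ under the prior. The set $\mathcal N=\{|I|>3\sqrt n\,\varepsilon_n\|v_n\|_{\mathbb H}\}$ has prior mass at most $2e^{-9n\varepsilon_n^2/2}$, and $\E_0\int_{\mathcal N}e^{\ell_n}\mathrm d\Pi\le\Pi(\mathcal N)$. By (ii) and Markov's inequality, $\Pi_n(\mathcal N)\le e^{-n\varepsilon_n^2}$ with probability tending to one. Remove $\mathcal N$ from $\Theta_n$. The last assertion of Theorem~\ref{thm:general} then gives \eqref{eq:loc}, with $w_n=o(n\varepsilon_n^2)$.

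By the Cameron--Martin theorem, $\tau_u\theta=\theta_u$ is a move with
\[
\log\rho_{\tau_u}(\theta)=\ell_n(\theta_u)-\ell_n(\theta)-\frac{uI(\theta)}{\sqrt n}-\frac{u^2\|v_n\|_{\mathbb H}^2}{2n}.
\]
The last two terms are $o(1)$ on $\Theta_n$. So Assumption~\ref{as:shift} holds, uniformly in $u$.

Take $N_n=1+\lfloor\|v_n\|_{\mathbb H}/(\varrho\sqrt n)\rfloor$ and $\sigma_l=\tau_{lu/N_n}$. The leading term of $\log\rho_{\tau_u}$ is concave in $u$ and vanishes at $0$. Hence $\rho_{\sigma_l}\ge\frac12\min\{1,\rho_{\tau_u}\}$ for large $n$. Also $\|v_n\|\le\sqrt{\pi/2}\,\E\|\zeta\|\,\|v_n\|_{\mathbb H}=o(\sqrt nB_n)$, so all the points $\sigma_l\theta$ have norm at most $2B_n$.

Let $x,y$ be two consecutive points. With probability at least $7/8$ we have $\|\zeta\|\le8B_n$. In that case the proposal from $x$ lies within $10\varrho B_n=1/\Gamma_n$ of $x$, and is accepted with probability at least $e^{-1}$. The same holds for $y$. Since $\|x-y\|_{\mathbb H}\le\varrho$, the two proposal laws have divergence at most $1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two lazy transition laws therefore overlap in mass at least $\frac1{2e}(\frac12-\frac18-\frac18)$. Thus Assumptions \ref{as:sampler} and \ref{as:local} hold with $J=1$ and $\kappa_n=1/(8e)$. Finally,
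\[
N_n^2w_n=o\big(n\varepsilon_n^2+\varepsilon_n^2\|v_n\|_{\mathbb H}^2\Gamma_n^2B_n^2\big)=o(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plugin}]
Let $\vv=\E_0[1/\pi_0]$, passing to a subsequence along which it converges if it depends on $n$. Put
\[
U(\theta)=-\sqrt n\,\Pn[\gamma_0(Y-m_\theta)],\qquad\tau_u(\omega,\beta)=\Big(\omega,\ \beta+\frac{uv_\omega}{\vv\sqrt n}\Big).
\]
With $f_\omega=v_\omega^\top e_\omega$, we have $U\circ\tau_u-U=(u/\vv)\Pn[\gamma_0f_\omega]$ and
\[
\log\rho_{\tau_u}=\frac{u\sqrt n}{\vv}\Pn[Rf_\omega(Y-m_\theta)]-\frac{u^2}{2\vv^2}\Pn[Rf_\omega^2]-\frac{u\,v_\omega^\top\beta}{\vv\sqrt n}-\frac{u^2|v_\omega|^2}{2\vv^2n}.
\]
Since $\Pn[R/\pi_0^2]\to_P\vv$, condition \eqref{eq:nobias} gives Assumption~\ref{as:shift}.

Carry out the shift in $n$ rounds. In each round add the fraction $1/n$ of the shift, one block at a time. This defines $N_n=nJ$ translations. Consecutive points differ in a single block $j$, so their transition laws under $P_j$ coincide. Every intermediate point is within distance $o(1/n)$ of the segment from $\theta$ to $\tau_u\theta$. Given $\omega$, the log posterior density is concave in $\beta$, so on this segment it is at least the smaller of its endpoint values. Its gradient is $\sum_iR_i(Y_i-m_\theta(X_i))e_\omega(X_i)-\beta$, which is $O(n)$ within unit distance of $\Theta_n$. Hence Assumption~\ref{as:local} holds, and Theorem~\ref{thm:general} applies to $U$.

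By \eqref{eq:bias}, $\widehat\chi+b_{0,\theta}=\Pn[\psi(m_\theta,\gamma_0)]$. Therefore
\[
\sqrt n(\chi^s-\widehat\chi-b_{0,\theta^s})=U(\theta^s)+\sqrt n(\Pn^*-\Pn)[m_0]+\sqrt n(\Pn^*-\Pn)[m_{\theta^s}-m_0].
\]
By Lemma~\ref{lem:boot}, the last term has conditional second moment $o(1)$ when $\theta^s\in\Theta_n$. So it changes the empirical distribution by $o_P(1)$ in $d_{BL}$. Given the data, the middle terms are i.i.d., independent of the chain and asymptotically $N(0,\mathrm{Var}_0(m_0))$. Given the data and the chain, the average of a bounded Lipschitz function of the sum of the first two terms has variance $O(1/S)$. Its mean converges in probability to the integral of that function under $N(0,\vv)*N(0,\mathrm{Var}_0(m_0))=N(0,\vv_0)$.
\end{proof}

In the remaining proofs we write
\[
\langle f,g\rangle=\sum_iR_if(Z_i)g(Z_i),\qquad\|f\|_R^2=\langle f,f\rangle,\qquad f(B)=\langle f,\one_B\rangle,\qquad n_B=\|\one_B\|_R^2
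\]
for a box $B$, and $r=Y-m_\theta$ for the residual. Given $\bar L$ and $\lambda$, call a forest \emph{regular} if $\sum_tL^t\le\bar L$ and, for every tree $t$, leaf $\Omega$ of $\T^t$, $q$-box $B$ and $z\in[-c,c]$,
\begin{align}
(z-\beta_\Omega)\,r(B\cap\Omega)-\tfrac12(z-\beta_\Omega)^2n_{B\cap\Omega}&\le\lambda,\label{eq:R1}\\
-\langle r,m_t\rangle&\le\lambda+\|m_t\|_R^2.\label{eq:R2}
\end{align}
The left side of \eqref{eq:R1} is the gain in log-likelihood from changing $m_t$ to $z$ on $B\cap\Omega$.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
By Lemma~\ref{lem:regular}, for suitable $\bar L\sim n\log n$ and $\lambda\sim\log n$, all but a fraction $O_P(1/n)$ of the draws are regular. The truncated draws are bounded, so it suffices to bound the error uniformly over regular forests $m=m_\theta$.

\emph{Case (a).} Let $f$ be constant on each cell and equal to $m_0$ at its center. Then $|f|\le Tc$ and $\|f-m_0\|_\infty\lesssim G^{-\alpha}$. By sub-Gaussian and Chernoff bounds, with probability tending to one every cell $\C$ satisfies
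\begin{equation}\label{eq:cells}
|\xi(\C)|\lesssim\sqrt{n_\C\log n},\qquad n(\Pn+P_0)[\one_\C]\lesssim n_\C+\log n .
\end{equation}
Fix a cell and let $d$ be the value of $f-m$ on it. If $d\ge0$, some tree has height $\beta_\Omega\le m/T$ on $\C$, and then $z=\beta_\Omega+d/T$ lies in $[-c,c]$. The case $d<0$ is symmetric. Inequality \eqref{eq:R1} with $B=\C$ gives $d\,r(\C)\le T\lambda+n_\C d^2/2$. Since $r=\xi+(m_0-f)+d$ on $\C$,
\[
\tfrac12n_\C d^2\le T\lambda+C|d|\big(\sqrt{n_\C\log n}+n_\C G^{-\alpha}\big).
\]
Hence $n_\C d^2\lesssim\log n+n_\C G^{-2\alpha}$. Sum over the cells, using \eqref{eq:cells} and $|d|\le2Tc$. This gives
\[
(\Pn+P_0)[(m-m_0)^2]\lesssim\frac{G^p\log n}{n}+G^{-2\alpha}\lesssim\varepsilon_n^2 .
\]
Truncation can only decrease the error.

\emph{Case (b), approximation.} Let $H=\lceil T^{1/(4\alpha+4q)}\rceil\le G$. Divide $[0,1]$ at grid points into $H$ intervals of length at most $2/H$. Approximate each component of $m_0$ by a step function on the corresponding product partition of its coordinates, and telescope that step function along one of these coordinates. Adding the components, we obtain $f=\sum_j f_j\one_{B_j}$ with $q$-boxes $B_j$ and
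\[
\|f-m_0\|_\infty\lesssim H^{-\alpha},\qquad V:=\sum_j|f_j|\lesssim H^{q-1}(1+H^{1-\alpha})\lesssim H^{q-\alpha}.
\]
In particular $V/(cT)\lesssim H^{-2\alpha}$, so $V\le cT$ for large $n$.

\emph{Case (b), empirical error.} The argument is a duality bound of the kind used for greedy algorithms \citep{barron2008}. Replace $z-\beta_\Omega$ in \eqref{eq:R1} by $x(z-\beta_\Omega)$ and optimize over $x\in(0,1]$. This gives
\[
(z-\beta_\Omega)\,r(B\cap\Omega)\le2\lambda+2c\sqrt{2\lambda n_{B\cap\Omega}}.
\]
Summing over the leaves of $\T^t$,
\[
\langle r,(z-m_t)\one_B\rangle\le\Delta_t:=2\lambda L^t+2c\sqrt{2\lambda nL^t}.
\]
The complement of $B$ is a disjoint union of at most $2q$ further $q$-boxes. Take $z=0$ on these and $z=\pm c$ on $B$, to get $c|r(B)|\le\langle r,m_t\rangle+(2q+1)\Delta_t$. Since $\sum_t\Delta_t\lesssim n\log^2n$, every $q$-box satisfies $cT|r(B)|\le\langle r,m\rangle+Cn\log^2n$. Also, \eqref{eq:R2} gives $-\langle r,m\rangle\le T\lambda+nTc^2$. Therefore
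\begin{equation}\label{eq:fw}
\langle r,f-m\rangle\le-\Big(1-\frac V{cT}\Big)\langle r,m\rangle+\frac{CV}{cT}\,n\log^2n\lesssim n\varepsilon_n^2 .
\end{equation}

Let $\mathcal M$ be the class of forests with $\sum_tL^t\le\bar L$. Let $\zeta_i$ be independent, centered and uniformly sub-Gaussian given the covariates and response indicators. There are at most $(8pG)^L$ trees with $L$ leaves and heights $\pm c$, and a linear function of the heights is maximized at such heights. A union bound over these trees and over $L$ gives a random variable $\Xi$ with $\E\,\Xi\le C$ such that $|\sum_i\zeta_im_t(X_i)|\le\Xi\,c\sqrt{nL^t\log n}$ for all trees. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:rad}
\E\sup_{m\in\mathcal M}\Big|\frac1n\sum_i\zeta_im(X_i)\Big|\lesssim c\sqrt{\frac{T\bar L\log n}n}\lesssim T^{-1/4}\log n\lesssim\varepsilon_n^2 .
\end{equation}
Now
\[
\|f-m\|_R^2=\langle r,f-m\rangle-\langle\xi,f\rangle+\langle\xi,m\rangle-\langle m_0-f,f-m\rangle .
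\]
Here $\langle\xi,f\rangle=O_P(\sqrt n)$, and the last term is at most $\frac12\|m_0-f\|_R^2+\frac12\|f-m\|_R^2$ in absolute value. By \eqref{eq:fw} and \eqref{eq:rad}, $\|m-m_0\|_R^2=O_P(n\varepsilon_n^2)$ uniformly over regular forests.

\emph{Case (b), change of norm.} Let $h$ be the truncated forest minus $m_0$, so that $\Pn[Rh^2]=O_P(\varepsilon_n^2)$. At each data point, $h^2$ and $Rh^2$ are bounded Lipschitz functions of the value of $m$. Symmetrization, the contraction principle \citep[Theorem 4.12]{ledoux1991} and \eqref{eq:rad} with random signs show that $(\Pn-P_0)[h^2]$ and $(\Pn-P_0)[Rh^2]$ are $O_P(\varepsilon_n^2+n^{-1/2})=O_P(\varepsilon_n^2)$ uniformly over $\mathcal M$. Since $P_0[h^2]\lesssim P_0[Rh^2]$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robart}]
By Theorem~\ref{thm:rate} and Jensen's inequality, $\widehat h_k=\widehat m_k-m_0$ has $L^2(P_0)$-norm $O_P(\varepsilon_n)$. We have
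\[
\psi(\widehat m_k,\widehat\gamma_k)-\psi_0=(1-\gamma_0)\widehat h_k+(\widehat\gamma_k-\gamma_0)\xi-(\widehat\gamma_k-\gamma_0)\widehat h_k .
\]
Fold $k$ is independent of $(\widehat m_k,\widehat\pi_k)$. Given this pair, the first two terms are centered and have variance $o_P(1)$, and the third has mean absolute value $O_P(\varepsilon_nr_n)$. Hence $\widehat\chi_{\rm DML}=\widehat\chi+o_P(n^{-1/2})$.

As observed by \citet{bly},
\[
\check\chi^s-\widehat\chi_{\rm DML}=\frac1K\sum_k(\mathbb P_k^*-\mathbb P_k)\big[\psi(m^{k,s},\widehat\gamma_k)\big].
\]
Write $\psi(m^{k,s},\widehat\gamma_k)=\psi_0+d^{k,s}$, where $d^{k,s}=(1-\widehat\gamma_k)(m^{k,s}-m_0)+(\widehat\gamma_k-\gamma_0)\xi$. Theorem~\ref{thm:rate} and the conditions on $\widehat\pi_k$ give $S^{-1}\sum_s\mathbb P_k[(d^{k,s})^2]\to_P0$. By Lemma~\ref{lem:boot}(i), dropping $d^{k,s}$ changes $\LS(\sqrt n(\check\chi^s-\widehat\chi_{\rm DML}))$ by $o_P(1)$ in $d_{BL}$. The remaining variables are
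\[
K^{-1/2}\sum_k\sqrt{n/K}\,(\mathbb P_k^*-\mathbb P_k)[\psi_0].
\]
Given the data they are i.i.d.\ over $s$, and they are asymptotically $N(0,\vv_0)$ by Lemma~\ref{lem:boot}(ii). This proves the BvM statement. The statement on intervals follows from the convergence of the empirical quantiles and the central limit theorem for $\widehat\chi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Let $\widetilde\Pi$ be the prior multiplied by the likelihood \eqref{eq:lik}. For each possible split rule, consider the event that the root of the first tree uses this rule. These events are disjoint and there are at least $G-1$ of them. Let $\mathcal A$ be the one with the smallest posterior probability.

Take $f$ as in case (a) above. Fix fully grown trees compatible with $\mathcal A$, and require all heights to be within $1/n$ of $f/T$. This event has prior probability at least $e^{-CG^p\log n}=e^{-o(n)}$, and $\|m_\theta-m_0\|_\infty=o(1)$ on it. So $\widetilde\Pi(\mathcal A)\ge\exp(-\|\xi\|_R^2/2-o_P(n))$. As $\nu_0\le\Pi/\widetilde\Pi(\mathcal A)$ and $|m_\theta|\le Tc$, Assumption~\ref{as:bart}(ii) holds for $A\ge Tc$.

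Let $\mathcal B$ be the event that the first tree has no split. On $\mathcal B$ the oscillation of $m_\theta$ is at most $2(T-1)c$. Therefore $|m_\theta-m_0|\ge c/2$ either on all of $\{x_1\le1/(4T)\}$ or on all of $\{x_1\ge1-1/(4T)\}$. By \eqref{eq:cells}, $\langle\xi,m_\theta-m_0\rangle=o_P(n)$ uniformly in $\theta$. Hence $\widetilde\Pi(\mathcal B)/\widetilde\Pi(\mathcal A)\le e^{-2c_1n}$ for some $c_1>0$, with probability tending to one. By invariance, this ratio bounds the probability that $\theta^s\in\mathcal B$, for every $s$. The chain can leave $\mathcal A$ only by entering $\mathcal B$, so a union bound over $s$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:donsker}]
Put $\epsilon^2=G\log n/n$. With probability tending to one, each cell contains of order $n/G$ observations and of order $n/G$ responses. The histogram $\widehat f$ of the observed outcomes then satisfies $\|\widehat f-m_0\|_\infty\lesssim\epsilon$ by \eqref{eq:cells}. The posterior is proportional to $\exp(-\|m_\theta-\widehat f\|_R^2/2)\,\Pi$. The event that the trees are the initial ones and $\|m_\theta-\widehat f\|_\infty\le n^{-1/2}$ has prior probability at least $e^{-CG\log n}$. Hence
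\[
\nu_0\le e^{CG\log n}\exp\big(-\|m_\theta-\widehat f\|_R^2/2\big)\,\Pi .
\]
This gives $w_n\lesssim G\log n$. The right side is an invariant measure, so it bounds the law of every draw. There are at most $TG$ heights. Thus \eqref{eq:loc} holds for
\[
\Theta_n=\big\{\|m_\theta-\widehat f\|_R^2+|\beta|^2\le C'G\log n\big\}
\]
with $C'$ large. On $\Theta_n$, both $\Pn[(m_\theta-m_0)^2]$ and $\int_0^1(m_\theta-m_0)^2$ are $O(\epsilon^2)$.

The split points of all the trees divide $[0,1]$ into intervals of lengths $l_j$. Since $m_0$ is bi-Lipschitz, $\sum_jl_j^3\lesssim\int_0^1(m_\theta-m_0)^2\lesssim\epsilon^2$. On each interval let $f_\omega$ equal the value of $1/\pi_0$ at the midpoint. Then $h_\omega=f_\omega-1/\pi_0$ is $O(\epsilon)$ in both the empirical and the Lebesgue $L^2$-norm. Assign each jump of $f_\omega$ to a tree that splits at that point. Since $f_\omega$ has bounded variation, this represents it as $v_\omega^\top e_\omega$ with bounded coefficients. Hence $|v_\omega|+|v_\omega^\top\beta|\lesssim G\sqrt{\log n}=o(\sqrt n)$.

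Let $\zeta$ be $R\xi$ or $1-\gamma_0$. With probability tending to one, its sum over each cell is $O(\sqrt{n\log n/G})$. So every $h$ that is constant on cells satisfies $\sqrt n|\Pn[\zeta h]|\lesssim\sqrt{G\log n}\int_0^1|h|$. Each of $h_\omega$ and $m_\theta-m_0$ is such a function, of norm $O(\epsilon)$, plus a deterministic function of size $O(1/G)$. Since $\epsilon\sqrt{G\log n}\to0$, both $\sqrt n\,\Pn[R\xi h_\omega]$ and $\sqrt n\,b_{0,\theta}$ are $o_P(1)$ uniformly on $\Theta_n$. Finally, $\sqrt n|\Pn[Rh_\omega(m_0-m_\theta)]|\lesssim\sqrt n\epsilon^2\to0$. This proves \eqref{eq:nobias}.

Assumption~\ref{as:sampler} holds with $\kappa_n=n^{-A}$, by the argument in the proof of Lemma~\ref{lem:regular}. So Theorem~\ref{thm:plugin} applies, and its bias term is negligible.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

The first lemma is a version, for sweeps in discrete time, of the Feynman--Kac bound used in the entropy method \citep{kipnis1999}. Its first step is in the spirit of the detectability lemma of \citet{aharonov2009}.

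\begin{lemma}\label{lem:average}
Fix data for which Assumption \ref{as:sampler} holds. Let $F$ be bounded and measurable, and suppose that $\int Fg^2\,\mathrm d\Pi_n\le\Lambda\D(g)$ for all $g\in L^2(\Pi_n)$, where $\Lambda>0$. Then
\[
\E\Big(\frac1S\sum_{s=1}^SF(\theta^s)\Big)_+\le\frac{16J\Lambda w_n}{\kappa_nS}.
\]
\end{lemma}

\begin{proof}
By the spectral theorem,
\[
\|g\|_2^2-\|P_jg\|_2^2\ge\kappa_n\D_j(g),\qquad\|g-P_jg\|_2^2\le2\D_j(g),\qquad\D_j(g)\le2\|g\|_2^2 .
\]
Let $P=P_1\cdots P_J$, $g_J=g$ and $g_{j-1}=P_jg_j$, so that $g_0=Pg$. Telescoping gives $\|g\|_2^2-\|Pg\|_2^2\ge\kappa_n\sum_i\D_i(g_i)$. Since $\D_j^{1/2}$ is a seminorm,
\[
\D_j(g)^{1/2}\le\D_j(g_j)^{1/2}+\sqrt2\,\|g-g_j\|_2\le2\sum_{i\ge j}\D_i(g_i)^{1/2}.
\]
By the Cauchy--Schwarz inequality, $\|Pg\|_2^2\le\|g\|_2^2-\kappa_n\D(g)/(4J)$.

Put $\vartheta=\kappa_n/(8J\Lambda)$. For $f\in L^2(\Pi_n)$ and $g=e^{\vartheta F}f$, the inequality $e^{-x}\ge1-x$ gives
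\[
\|f\|_2^2\ge\|g\|_2^2-2\vartheta\int Fg^2\,\mathrm d\Pi_n\ge\|g\|_2^2-\frac{\kappa_n}{4J}\D(g)\ge\|Pg\|_2^2 .
\]
Thus $f\mapsto P(e^{\vartheta F}f)$ is a contraction. Applying it $S$ times to the constant function $1$ shows that $\E\exp(\vartheta\sum_sF(\theta^s))\le1$ for the chain started from $\Pi_n$. So $\Phi=\vartheta(\sum_sF(\theta^s))_+$ satisfies $\E e^\Phi\le2$ for that chain. The divergence between the path laws started from $\nu_0$ and from $\Pi_n$ equals $\KL(\nu_0\|\Pi_n)$. By \eqref{eq:entropy}, $\E\,\Phi\le w_n+\log2\le2w_n$ for the chain started from $\nu_0$.
\end{proof}

The next lemma is the BvM theorem for locally stationary laws.

\begin{lemma}\label{lem:normal}
Fix a sequence of data sets for which Assumptions \ref{as:sampler}--\ref{as:local} hold. Let $\mathrm dQ_n=g_n^2\,\mathrm d\Pi_n$ be probability measures with $Q_n(\Theta_n)\to1$ and $N_n^2\D(g_n)/\kappa_n^2\to0$. Then the law of $U$ under $Q_n$ converges weakly to $N(0,\vv)$.
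\end{lemma}

\begin{proof}
Fix $|u|\le1$ and write $\tau=\tau_u$, $g=g_n$. Let $k_j(x)=\int(g(x)-g(z))^2P_j(x,\mathrm dz)$, so that $\int k_j\,\mathrm d\Pi_n\le2\D(g)$. Suppose that $P_j(x,\cdot)$ and $P_j(y,\cdot)$ overlap in mass at least $\kappa_n$. Integrating the inequality $(g(x)-g(y))^2\le2(g(x)-g(z))^2+2(g(y)-g(z))^2$ over the overlap gives
\[
\kappa_n(g(x)-g(y))^2\le2k_j(x)+2k_j(y).
\]
Apply this along the path of Assumption~\ref{as:local}. By the Cauchy--Schwarz inequality, on $\Theta_n$,
\[
(g\circ\tau-g)^2\le\frac{2N_n}{\kappa_n}\sum_{l=1}^{N_n}\big(k_{j_l}\circ\sigma_{l-1}+k_{j_l}\circ\sigma_l\big).
\]
Since $\min\{1,\rho_\tau\}\le\rho_{\sigma_l}/\kappa_n$ for all $l$, property \eqref{eq:move} yields
\[
\int_{\Theta_n}(g\circ\tau-g)^2\min\{1,\rho_\tau\}\,\mathrm d\Pi_n\le\frac{8N_n^2}{\kappa_n^2}\D(g)\to0 .
\]

Fix $M\ge1$ and a bounded $\varphi\ge0$. By the last display and the triangle inequality, $g$ and $g\circ\tau$ have the same norm up to $o(1)$ in the $L^2$-space with weight $\varphi(U\circ\tau)\min\{M,\rho_\tau\}$ on $\Theta_n$. Applying \eqref{eq:move} to $\varphi(U)g^2$, we obtain
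\begin{equation}\label{eq:sub}
\int_{\Theta_n}\varphi(U\circ\tau)\min\{M,\rho_\tau\}\,\mathrm dQ_n\le\int\varphi(U)\,\mathrm dQ_n+o(1).
\end{equation}

Taking $\varphi=1$ gives $Q_n(\Theta_n\cap\{\rho_\tau\ge M\})\le1/M+o(1)$. By Assumption~\ref{as:shift}, for large $n$, each point of $\Theta_n$ with $|U|\ge\vv(1+\log M)+1/2$ satisfies $\rho_{\tau_u}\ge M$ for $u=1$ or $u=-1$. So the laws of $U$ are tight.

Let $\mathcal L$ be a subsequential limit, and define $\mu(\mathrm dx)=e^{x^2/(2\vv)}\mathcal L(\mathrm dx)$. For continuous $f\ge0$ with compact support, take $\varphi(x)=f(x)e^{x^2/(2\vv)}$ in \eqref{eq:sub}. For large $M$ the truncation at $M$ is inactive wherever $\varphi(U\circ\tau)\ne0$. Passing to the limit with Assumption~\ref{as:shift} gives
\[
\int f(x+u)\,\mu(\mathrm dx)\le\int f(x)\,\mu(\mathrm dx).
\]
This holds for all $|u|\le1$. Applying it with $-u$ to $f(\cdot+u)$ gives equality. Thus $\mu$ is a translation-invariant, locally finite measure, and hence a multiple of Lebesgue measure. Therefore $\mathcal L=N(0,\vv)$.
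\end{proof}

We also use two standard facts about the Bayesian bootstrap.

\begin{lemma}\label{lem:boot}
(i) Given the data, $\sqrt n(\Pn^*-\Pn)[d]$ has mean zero and variance at most $\Pn[d^2]$, for any function $d$ independent of the weights. (ii) If $d$ is deterministic, with bounded fourth moment and variance tending to $\vv$, then this variable is conditionally asymptotically $N(0,\vv)$, in probability.
\end{lemma}

\begin{proof}
The Dirichlet covariances give the variance $\frac n{n+1}\Pn[(d-\Pn d)^2]$, which proves (i). The variable equals $n^{-1/2}\sum_i(e_i-1)(d(Z_i)-\Pn d)$ divided by $n^{-1}\sum_ie_i$. Part (ii) follows from Lyapunov's theorem and the law of large numbers.
\end{proof}

\section{Technical Results for the Backfitting Sampler}\label{app:trees}

An uninformative split lowers the posterior weight of a tree by at most a polynomial factor. The sampler can therefore try any bounded number of splits in polynomial time, even if only the last of them improves the fit. This is the reason for the following lemma.

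\begin{lemma}\label{lem:regular}
Let Assumptions \ref{as:id}, \ref{as:bart} and \ref{as:cases} hold. There are $\bar L\sim n\log n$, $\lambda\sim\log n$ and $C_*$ such that, with probability tending to one, the conditional expected fraction of draws that are not regular is at most $3/n$ for all $S\ge n^{C_*}$.
\end{lemma}

\begin{proof}
Work on the event $\|Y\|_R^2\le Cn$, whose probability tends to one.

\emph{Step 1: the number of leaves.} Let $\widetilde\Pi$ be the prior multiplied by the likelihood \eqref{eq:lik}. This measure is invariant, and it is bounded by both $\Pi$ and $\Pi_n$. By Assumption~\ref{as:bart}(ii), $\nu_0\le e^{Cn\log n}\widetilde\Pi$. So we may take $w_n=Cn\log n$, and the law of every draw is at most $e^{Cn\log n}\Pi$.

Beyond a fixed depth the split probabilities are at most $1/4$. The prior subtrees there are dominated by subcritical binary branching processes. Hence $\int e^{xL^t}\mathrm d\Pi\le C$ for some fixed $x>0$, and $\Pi(\sum_tL^t>\bar L)\le C^Te^{-x\bar L}$. If $\bar L$ is a large multiple of $n\log n$, each draw has more than $\bar L$ leaves with probability at most $1/n$.

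\emph{Step 2: conditional weights.} Fix $t$ and condition on the other trees and their heights. Let $y=Y-\sum_{t'\ne t}m_{t'}$. For a box $B$ put
\[
\ell_B(z)=z\,y(B)-\tfrac12n_Bz^2,\qquad M(B)=\max_{|z|\le c}\ell_B(z),\qquad E(B)=\int_{-c}^ce^{\ell_B(z)}c^{-1}\phi(z/c)\,\mathrm dz .
\]
The function $\ell_B$ is $Cn^2$-Lipschitz on $[-c,c]$. Integrating over an interval of length $n^{-2}$ at its maximizer gives
\begin{equation}\label{eq:evidence}
n^{-3}e^{M(B)}\le E(B)\le e^{M(B)}
\end{equation}
for large $n$. The conditional posterior probability of a tree $\T$ is $W(\T)\propto\Pi(\T)\prod_\Omega E(\Omega)$, where the product is over its leaves.

Let $M(\T)=\sum_\Omega M(\Omega)$. This quantity cannot decrease when a leaf is split. Suppose that $\T'$ is grown from $\T$ by one split and has at most $n^2$ leaves. Then $\Pi(\T')/\Pi(\T)\ge a_1(1-a_1)^2(1+n^2)^{-a_2}/(pG)$. With \eqref{eq:evidence},
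\begin{equation}\label{eq:grow}
W(\T')\ge n^{-C}e^{M(\T')-M(\T)}W(\T)\ge n^{-C}W(\T).
\end{equation}

Let $\bar g(\T)$ be the conditional mean of $g$ over the heights of tree $t$, and let $\mathsf K$ be the Metropolis--Hastings kernel on trees. Then $P_tg=\mathsf K\bar g$. The kernel $\mathsf K$ is reversible for $W$ and stays put with probability at least $n^{-A}$. So Assumption~\ref{as:sampler} holds with $\kappa_n=n^{-A}$. Moreover, $\D_t(g)$ is the posterior mean, over the other trees, of
\begin{equation}\label{eq:dirichlet}
\mathsf D(g)=\mathsf E[(g-\bar g)^2]+\frac12\sum_{\T,\T'}W(\T)\mathsf K(\T,\T')\big(\bar g(\T)-\bar g(\T')\big)^2,
\end{equation}
where $\mathsf E$ is the conditional posterior expectation. For $\T,\T'$ as in \eqref{eq:grow},
\begin{equation}\label{eq:flow}
W(\T)\mathsf K(\T,\T')\ge n^{-A}\min\{W(\T),W(\T')\}.
\end{equation}

\emph{Step 3: two kinds of irregular trees.} Consider only trees with at most $\bar L$ leaves, and note that $\bar L+2q\le n^2$ for large $n$. Let $\mathcal I_1$ be the event that $\langle y,m_t\rangle<-\lambda$, or that $\ell_\Omega(\beta_\Omega)<M(\Omega)-\lambda/2$ for some leaf. Let $\mathcal I_2$ be the set of trees $\T$ from which at most $2q$ grow moves lead to a tree $\T^*$ with $M(\T^*)\ge M(\T)+\lambda/2$.

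A failure of \eqref{eq:R2} is the same as $\langle y,m_t\rangle<-\lambda$. Suppose that \eqref{eq:R1} fails, that is, $\ell_{B\cap\Omega}(z)>\ell_{B\cap\Omega}(\beta_\Omega)+\lambda$. At most $2q$ splits of $\Omega$ make $B\cap\Omega$ a leaf. The sum of $M$ over the resulting pieces of $\Omega$ exceeds $\ell_\Omega(\beta_\Omega)+\lambda$. Thus every failure of \eqref{eq:R1} or \eqref{eq:R2} in tree $t$ lies in $\mathcal I_1\cup\mathcal I_2$.

Given $\T$, changing the signs of all its heights multiplies their posterior density by $e^{-2\langle y,m_t\rangle}$, because $\phi$ is even. So the event $\langle y,m_t\rangle<-\lambda$ has conditional probability at most $e^{-2\lambda}$. By \eqref{eq:evidence} and a union bound over the leaves, the rest of $\mathcal I_1$ has conditional probability at most $n^5e^{-\lambda/2}$. Using $g^2\le2(g-\bar g)^2+2\bar g^2$, we get
\begin{equation}\label{eq:I1}
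\mathsf E[g^2\one_{\mathcal I_1\cup\mathcal I_2}]\le2\mathsf D(g)+4n^5e^{-\lambda/2}\,\mathsf E[g^2]+2\sum_{\T\in\mathcal I_2}W(\T)\bar g(\T)^2 .
\end{equation}

For each $\T\in\mathcal I_2$ fix a path of grow moves $\T=\T_0,\dots,\T_k=\T^*$ with $k\le2q$. Then
\[
\bar g(\T)^2\le2\bar g(\T^*)^2+4q\sum_{l=1}^k\big(\bar g(\T_l)-\bar g(\T_{l-1})\big)^2 .
\]
Iterating \eqref{eq:grow} gives $W(\T)\le n^{C}W(\T_l)$ for all $l$, and $W(\T)\le n^{C}e^{-\lambda/2}W(\T^*)$. A given tree lies on at most $n^{4q}$ of these paths, because the start of the path is recovered from it by at most $2q$ prune moves. With \eqref{eq:dirichlet} and \eqref{eq:flow}, it follows that
\begin{equation}\label{eq:I2}
\sum_{\T\in\mathcal I_2}W(\T)\bar g(\T)^2\le n^Ce^{-\lambda/2}\,\mathsf E[g^2]+n^C\mathsf D(g).
\end{equation}

\emph{Step 4: conclusion.} Let $\mathcal I$ be the set of forests that have at most $\bar L$ leaves and are not regular. Combine \eqref{eq:I1} and \eqref{eq:I2}, integrate over the other trees, and sum over $t$. For a constant $C_0$ that does not depend on $\lambda$,
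\[
\int_{\mathcal I}g^2\,\mathrm d\Pi_n\le n^{C_0}\D(g)+n^{C_0}e^{-\lambda/2}\int g^2\,\mathrm d\Pi_n .
\]
Take $\lambda=2(C_0+1)\log n$ and apply Lemma~\ref{lem:average} to $F=\one_{\mathcal I}-1/n$. The expected fraction of draws in $\mathcal I$ is at most $1/n+16Tn^{C_0+A}w_n/S$. This is at most $2/n$ for large $n$ if $S\ge n^{C_0+A+4}$. Together with Step~1, this proves the lemma.
\end{proof}

\end{document}
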